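# The Entropy Price of Straight Paths in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-controlled flow matching requires a generative path to satisfy $\frac{d}{dt}\mathcal H(\mu_t)\ge-\lambda$. We determine how small the budget $\lambda$ can be on the straight paths that flow models use. An unrestricted path in $\mathbb R^d$ removes $D$ nats per dimension in unit time with $\lambda/d=D$. For flows made of $N$ straight steps, we find the least budget exactly, for every source and every even $d$. It equals $D$ if and only if $D\le 2N$, and it is asymptotic to $\frac N2e^{D/N-1}$ for large $D/N$. Near-extremal flows rotate, and their Jacobians nearly vanish at times that follow the Marchenko–Pastur law. Linear interpolation of a general coupling, whose lines may cross, can do better. For targets dequantized at scale $\sigma$, Perron trees achieve $\lambda/d\lesssim D+e^D/\log(2+e^{-D}/\sigma)$, and this is optimal for $d=1$. A saving by a power of $\sigma$ is possible in $\mathbb R^d$ if and only if a discretized Kakeya conjecture fails in $\mathbb R^{d+1}$.

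## 1 Introduction

A flow-based generator removes entropy: it starts from noise and ends at a law concentrated near a thin set. Maduabuchi [1] proposed to regulate this process. In *entropy-controlled flow matching* (ECFM), the path $(\mu_t)_{t\in[0,1]}$ must obey

$$\frac{d}{dt}\mathcal H(\mu_t)\ge-\lambda. \tag{1}$$

The theory in [1] assumes that such a path exists (its assumption (S2)). It is then applied to flow matching and rectified flows under the hypothesis that their trajectories obey (1).

These models do not use arbitrary paths. Flow matching prescribes the marginals of $(1-t)X_0+tX_1$ for a chosen coupling [2, 4]. Rectified flow seeks trajectories of constant velocity, so that a few Euler steps suffice [3]. The constraint (1) says more as $\lambda$ decreases, so we ask how small $\lambda$ can be on such paths.

**Entropy along transport paths.** Suppose the entropy falls by $D$ nats per dimension. Integrating (1) gives $\lambda/d\ge D$. For displacement interpolation, McCann's Jacobian computation [5] gives $\lambda/d\ge e^D-1$. That computation needs real eigenvalues, and the bound fails once the flow can rotate. Recent work gives sufficient conditions for entropy floors and rate bounds on smoothed paths [6], and uses entropy rates to choose time grids [7]. We know of no earlier nontrivial lower bound on the budget for general straight flows or general couplings.

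**Our idea: straightness makes the Jacobian a polynomial.** Along a straight flow, the Jacobian determinant has degree at most $d$ in $t$. The entropy is therefore a logarithmic potential, and (1) becomes an extremal problem with a linear external field. When lines cross, overlap also removes entropy, and the problem becomes one of packing tubes.

**Contributions.**

- **An exact law for straight flows.** We find the largest entropy drop that $N$ straight steps can produce under a given budget (Sec. 2.2).
- **A logarithmic saving from crossing lines.** We construct couplings that beat this law, and prove that they are optimal up to constants in dimension one (Sec. 2.3).
- **Equivalence with Kakeya.** In each dimension, excluding a power saving is equivalent to a Kakeya estimate. In particular, there is no power saving for $d\le2$ (Sec. 2.4).

**Relevance to vision generators.** Shrinking every direction by a factor of $100$ gives $D\approx4.6$. For this drop, the least budget per dimension is $4.6$ for an unrestricted path, $18.9$ for one straight step, and $99$ for displacement interpolation. Three straight steps can approach the value $4.6$, and two cannot.

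**Relation to potential theory and Kakeya sets (what is new).** The polynomial inequality in App. A.1 and its extremal measure are classical for the Laguerre weight [8, 9]. Our ball-packing construction is close in spirit to the Euler sprays of Liu, Pego and Slepčev [10]. The new points are the reduction of (1) to this extremal problem and the realization of its solution by smooth straight flows from an arbitrary source.

For couplings we use Córdoba's $L^2$ argument [11] and a reweighted version of the Perron trees analysed by Keich [12]. An entropy formulation of the arithmetic Kakeya problem appears in [13]. These works control the size of unions or slices, whereas (1) controls a derivative at every time. Lemma B.3 supplies the passage from one to the other.

**Roadmap.** Sec. 2 states the results with short proof sketches. Apps. A–D contain the complete proofs. From [1] we use only the definition of the budget.

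## 2 Theory

### 2.1 Setup and notation

**Entropy and budget.** All laws have finite second moment. As in the main text of [1], $\mathcal H(\rho\,dx)=-\int\rho\log\rho$. We write $h(X)$ for the entropy of the law of $X$, and $H(t)=\mathcal H(\mu_t)$.

A path *has budget* $\lambda$ if $H$ is finite and $H(t)+\lambda t$ is nondecreasing on $[0,1]$. This is (1) when $H$ is absolutely continuous, as it is in all our constructions. The *drop* of the path is
$$D=\frac{H(0)-H(1)}{d}.$$
We write $\lambda=d\ell$. Always $D\le\ell$, and $X_t=e^{-\ell t}X_0$ attains equality.

**Straight flows.** An *$N$-step straight flow* is a path $\mu_t=(\Psi_t)_\#\mu_0$ with the following properties:

- $\Psi_0=\mathrm{id}$, and each $\Psi_t:\mathbb R^d\to\mathbb R^d$ is injective and locally Lipschitz.
- For some grid $0=t_0<\dots<t_N=1$, the map $t\mapsto\Psi_t(x)$ is affine on each $[t_{i-1},t_i]$.

The case $N=1$ is a perfectly rectified flow. General $N$ covers the linear interpolant of an Euler sampler with arbitrary step sizes, provided that it remains injective.

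**Dequantized couplings.** A *$\sigma$-coupling* is a pair $X_0\sim\mathcal N(0,I_d)$, $X_1=Y+\sigma Z$. Here $Y$ may depend on $X_0$ arbitrarily, and $Z\sim\mathcal N(0,I_d)$ is independent of $(X_0,Y)$. Its path is the law of $X_t=(1-t)X_0+tX_1$.

Its drop is at most $\log(1/\sigma)$. It is also a $\sigma'$-coupling for every $\sigma'\le\sigma$, since part of the noise can be absorbed into $Y$. For $1\le D\le\log(1/\sigma)$, define
$$\Lambda_d(D,\sigma)=\inf\{\ell:\ \text{some $\sigma$-coupling has budget } d\ell \text{ and drop at least } D\}.$$

### 2.2 The exact budget of straight flows

Define the increasing concave function
$$\Phi(\ell)=\begin{cases}\ell,&0\le\ell\le2,\\[2pt] \ell-\sqrt{\ell(\ell-2)}+\operatorname{arcosh}(\ell-1),&\ell\ge2.\end{cases}$$

**Theorem 1 (Sharp entropy drop of straight flows).** *Let $\ell>0$ and $N\ge1$.*

1. **(Bound.)** *In every dimension, an $N$-step straight flow with budget $d\ell$ satisfies*
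$$\boxed{D\le N\,\Phi(\ell/N).}$$
2. **(Sharpness.)** *Let $d$ be even, let $\mu_0$ have finite entropy, and let $\varepsilon>0$. There is an $N$-step straight flow of smooth diffeomorphisms starting at $\mu_0$, with budget $d\ell$ and $D\ge N\Phi(\ell/N)-\varepsilon$.*

*Proof sketch.* The bound follows from subharmonicity of $\log|\det\nabla\Psi_t|$ in complex time. For sharpness, we pack the source with balls and multiply each by a complex scalar. The scalars place the complex zeros of the Jacobian near the extremal measure. Thin twisting shells join the balls into one diffeomorphism. The full proof is in App. A.

**Interpretation.** In even dimension, the infimum of the budgets per dimension that permit a drop $D$ is $N\Phi^{-1}(D/N)$. Each straight step can remove up to two nats per dimension at the unrestricted rate. For $D>2N$ the budget exceeds $D$, and
$$N\Phi^{-1}(D/N)\ge\tfrac N2\,e^{D/N-1},$$
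with ratio tending to $1$ as $D/N\to\infty$.

**Comparison with optimal transport.** If $N=1$ and $\nabla\Psi_1$ has positive eigenvalues $z_i$, Jensen's inequality gives
$$-\dot H(1^-)=\mathbb E\sum_i(z_i^{-1}-1)\ge d(e^D-1).$$
Rotation improves on this by an asymptotic factor of exactly $2e$.

**Consequence for ECFM.** Take $\mu_0=\mathcal N(0,I)$, $\mu_1=\mathcal N(0,e^{-2D}I)$ and $D\le\lambda/d<N\Phi^{-1}(D/N)$. Then assumption (S2) of [1] holds, but no $N$-step straight flow is feasible.

### 2.3 Crossing lines save a logarithm

The conditional paths in flow matching may cross, so Theorem 1 does not apply to them.

**Theorem 2 (Budget of general couplings).** *There is an absolute constant $C$ such that, for all $d\ge1$ and $1\le D\le\log(1/\sigma)$,*
$$\Lambda_d(D,\sigma)\le C\left(D+\frac{e^D}{\log(2+e^{-D}/\sigma)}\right).$$
*For $d=1$, the reverse inequality holds with $1/C$ in place of $C$.*

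*Proof sketch.* A Perron tree with $n$ levels and harmonic weights removes $\log n$ nats by overlap, at a bounded average rate. Running slightly delayed copies on different parts of the source turns the average bound into a pointwise one. For the lower bound, the budget forces the entropy to be low throughout a final interval of length about $1/\lambda$. Two lines cross at most once, which limits the overlap on that interval. The full proof is in App. C.

**Interpretation.** Crossing removes the exponential cost entirely as $\sigma\to0$. In dimension one, however, a budget of order $D$ requires $\sigma$ to be doubly exponentially small in $D$.

### 2.4 Power savings and the Kakeya conjecture

For $\delta$ the reciprocal of an integer, define the tube
$$T(x,y)=\{(\theta,w)\in[0,1]\times\mathbb R^d:\ |w-y-\theta x|_\infty\le\delta\}.$$
We use the following form of the Kakeya conjecture in $\mathbb R^{d+1}$.

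> **(Kak$_d$)** For all $a,\varepsilon>0$, the following holds for all sufficiently small $\delta$. Let $E$ be measurable. Suppose that at least $a\delta^{-d}$ slopes $x\in\delta\mathbb Z^d\cap[0,1)^d$ admit $y_x\in[0,1]^d$ with $|E\cap T(x,y_x)|\ge a|T(x,y_x)|$. Then $|E|\ge\delta^\varepsilon$.

This statement lies between the maximal-function and Minkowski-dimension forms of the conjecture.

**Theorem 3 (Equivalence with Kakeya).** *For each $d$, (Kak$_d$) holds if and only if for every $\varepsilon>0$ there is $c>0$ such that*
$$\Lambda_d(D,\sigma)\ge c\,\sigma^\varepsilon e^D\qquad\text{whenever }1\le D\le\log(1/\sigma). \tag{2}$$
*In particular, (2) holds for $d=1,2$. In every dimension, unconditionally,*
$$1+\Lambda_d(D,\sigma)\ge\tfrac14\,\sigma e^{2D}. \tag{3}$$

*Proof sketch.* A coupling that violates (2) concentrates on a small space-time set, and this set meets tubes in many directions. Conversely, the averaging used for Theorem 2 converts any Kakeya counterexample into a coupling with a pointwise budget. The full proof is in App. D.

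**Interpretation.** For data of effective dimension $k$, meaning $D=(1-k/d)\log(1/\sigma)$, inequality (3) reads $1+\lambda/d\ge\frac14\sigma^{-(1-2k/d)}$. When $k<d/2$, no choice of coupling avoids a budget polynomial in $1/\sigma$.

### 2.5 Scope

The lower bounds on the budget hold for every target with the given drop. The constructions choose their own target, so sharpness is a statement about the drop and not about each pair of endpoints. For odd $d$ we prove the bound in Theorem 1, but not its sharpness.

The budget (1) depends on the clock. Theorem 1 allows any step sizes, while Theorems 2 and 3 concern the linear schedule.

We do not prove (Kak$_d$) for $d\ge3$. A recent preprint [16] announces the Hausdorff form of the conjecture in $\mathbb R^4$; we do not use it.

## 3 Conclusion

A straight step can remove two nats per dimension at no extra cost in budget. Beyond that threshold the cost grows exponentially, according to the explicit law $\Phi$. Crossing lines reduce the cost by a logarithm of the resolution. Any reduction by a power would give a counterexample to a Kakeya estimate.

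# Appendix

Constants $c,C$ may change from line to line. In Apps. B–D they depend only on $d$ unless stated otherwise.

## A. Straight Flows

For $\ell\ge2$, write $\ell=(1+r)^2/(2r)$ with $r\in(0,1]$. Then
$$\Phi(\ell)=1+r-\log r,\qquad \Phi'(\ell)=\frac{2r}{1+r}. \tag{4}$$
Thus $\Phi$ is increasing and concave. Also $\ell=(1+r)^2e^{-r}\cdot\frac12e^{\Phi(\ell)-1}$, which gives the lower bound and the asymptotics stated after Theorem 1.

### A.1. The bound on the drop

**Lemma A.1 (Averaged polynomial inequality).** *Let $p$ be a random polynomial of degree at most $d$, with $\log|p(s)|$ integrable for every $s\in[0,1]$. Put $u(s)=\mathbb E\log|p(s)|$. If $u(s)\le u(0)+d\ell s$ on $[0,1]$, then $u(1)-u(0)\le d\,\Phi(\ell)$.*

*Proof.* For $\ell\le2$, take $s=1$. For $\ell>2$, let $r$ be as in (4), and set
$$s(\zeta)=\frac{(1+\zeta)^2}{2\ell\zeta},\qquad q(\zeta)=\zeta^d\,p(s(\zeta)).$$
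Then $q$ is a polynomial, $s(r)=1$, and $s(e^{i\alpha})=(1+\cos\alpha)/\ell\in[0,1]$.

Let $P_r$ be the Poisson probability measure on the circle at the point $r$, so that $\int\cos\alpha\,dP_r=r$. Subharmonicity of $\log|q|$ gives
$$\log|p(1)|+d\log r\le\int\log\Big|p\Big(\frac{1+\cos\alpha}{\ell}\Big)\Big|\,dP_r(\alpha).$$
By Lagrange interpolation at $d+1$ fixed points, $\sup_{[0,1]}\log^+|p|$ is integrable. We may therefore take expectations and exchange the integrals:
$$u(1)+d\log r\le u(0)+d(1+r).$$
By (4), this is the claim. ∎

*Proof of Theorem 1(1).* The measure $\mu_t$ has a density $\rho_t$, and $\Psi_t$ is injective and locally Lipschitz. The area formula gives $\rho_t(\Psi_t(x))\,|\det\nabla\Psi_t(x)|=\rho_0(x)$ for $\mu_0$-a.e. $x$. Since both entropies are finite,
$$H(t)=H(0)+\mathbb E\log|\det\nabla\Psi_t(X_0)|, \tag{5}$$
with an integrable integrand.

Let $\tau_i=t_i-t_{i-1}$. The function $p(s)=\det\nabla\Psi_{t_i-s\tau_i}(X_0)$ is a polynomial of degree at most $d$. The budget gives the hypothesis of Lemma A.1 with $\ell\tau_i$ in place of $\ell$. Summing over the steps and using concavity,
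$$D\le\sum_i\Phi(\ell\tau_i)\le N\Phi(\ell/N).\qquad∎$$

### A.2. The extremal spectrum

**Lemma A.2 (Near-extremal multipliers).** *For $\ell,\varepsilon>0$, there are finitely many $z_j\in\mathbb C$ with $\operatorname{Im}z_j>0$, and weights $a_j>0$ summing to $1$, such that*
$$Q(t)=\sum_ja_j\log|1-t+tz_j|$$
*satisfies $Q'>-\ell$ on $[0,1]$ and $Q(1)<-\Phi(\ell)+\varepsilon$.*

*Proof.* Let $b=\min\{1,2/\ell\}$. Consider the Marchenko–Pastur measure
$$d\nu(w)=\frac\ell\pi\sqrt{\frac{b-w}{w}}\;dw\quad\text{on }(0,b).$$
It has mass $\ell b/2\le1$, and its Cauchy transform is
$$\int\frac{d\nu(w)}{\zeta-w}=\ell\Big(1-\sqrt{1-b/\zeta}\Big),$$
with the principal square root.

For $\eta>0$, put $P(s)=\int\log|s+i\eta-w|\,d\nu(w)$. Then
$$P'(s)=\ell-\ell\operatorname{Re}\sqrt{1-b/(s+i\eta)}<\ell .$$
The square root is bounded in modulus by $\sqrt{1+b/s}$. By dominated convergence, as $\eta\downarrow0$,
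$$P(1)-P(0)\longrightarrow\ell-\ell\int_b^1\sqrt{1-b/s}\,ds=\Phi(\ell).$$
The last step uses the primitive $\sqrt{s(s-b)}-\frac b2\operatorname{arcosh}(2s/b-1)$. Fix $\eta$ with $P(1)-P(0)>\Phi(\ell)-\varepsilon$.

For $\omega=w-i\eta$ and $z=\omega/(\omega-1)$, we have $\operatorname{Im}z>0$ and
$$1-t+tz=\frac{1-t-\omega}{1-\omega}.$$
Push $\nu$ forward by $w\mapsto z$, and place the remaining mass $1-\ell b/2$ at $z=1$. Under this probability measure, the mean of $\log|1-t+tz|$ is $P(1-t)-P(1)$. This function satisfies both strict inequalities.

Finally, $z\mapsto\log|1-t+tz|$ is continuous from $\mathbb C\setminus(-\infty,0]$ to $C^1([0,1])$. Approximating the measure by finitely many atoms in the open upper half-plane therefore preserves both inequalities. ∎

### A.3. Realization by diffeomorphisms

*Proof of Theorem 1(2).* It suffices to treat $N=1$. The general case follows by concatenating $N$ such flows, each with parameter $\ell/N$ and each run in time $1/N$. Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, and take $z_j,a_j,Q$ from Lemma A.2.

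**Step 1 (joining the multipliers).** Fix $z_*$ in the upper half-plane with $\operatorname{Re}z_*>\operatorname{Re}z_j$ and $|z_*|>|z_j|$ for all $j$. The map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a diffeomorphism of the upper half-plane onto the convex set $\{(p,q):q>p^2\}$. Let $z_j(u)$, $u\in[0,1]$, be the path from $z_j$ to $z_*$ that is affine in these coordinates.

Put $A_j(t,u)=|1-t+tz_j(u)|^2$. This function is smooth and positive on $[0,1]^2$, and
$$\partial_uA_j=B_j(t):=t\big(2(1-t)\alpha_j+t\beta_j\big)$$
for some $\alpha_j,\beta_j>0$. The factor in parentheses is bounded away from zero, so
$$B_j\ge0,\qquad \dot B_j\ge-CB_j,\qquad|\partial_tA_j|\le CA_j. \tag{6}$$
Here $C$ depends only on the multipliers.

**Step 2 (the map).** Split $\mathbb R^d$ into slabs of $\mu_0$-masses $a_j$. By Vitali's covering theorem, we can choose finitely many disjoint closed balls inside the slabs that cover all but $\varepsilon'$ of the mass.

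Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1-\eta]$ and to $1$ near $1$, with $\chi'\le2/\eta$. On a ball with centre $x_0$ and radius $R$ in slab $j$, define
$$F(x)=z_*x_0+z_j\big(\chi(|x-x_0|/R)\big)(x-x_0).$$
Outside the balls, put $F(x)=z_*x$. Let $\Psi_t=(1-t)\,\mathrm{id}+tF$.

The map $\Psi_t$ is smooth. It sends the sphere of radius $r$ about $x_0$, by a similarity, onto the sphere of radius $r\sqrt{A_j(t,\chi(r/R))}$ about $(1-t+tz_*)x_0$. This radius has positive derivative in $r$, because $B_j\ge0$. Hence $\Psi_t$ maps each ball diffeomorphically onto its image under the outer linear map, and $\Psi_t$ is a diffeomorphism of $\mathbb R^d$.

**Step 3 (the entropy).** The twist preserves volume, so on the ball
$$\det\nabla\Psi_t=A_j^{d/2-1}(A_j+\kappa B_j),\qquad\kappa=\frac r{2R}\chi'(r/R)\in[0,1/\eta].$$
By (6),
$$\partial_t\log\det\nabla\Psi_t\ge-C,\qquad\log\det\nabla\Psi_1\le C+\log(1/\eta),$$
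with $C$ independent of $\eta$ and of the balls. On the cores $r\le(1-\eta)R$, the logarithm of the Jacobian is exactly $d\log|1-t+tz_j|$.

For fixed balls, the union $S_\eta$ of the shells has volume $O(\eta)$. Splitting at the density level $\eta^{-1/2}$ gives
$$\mu_0(S_\eta)\log\frac1\eta\le O\Big(\sqrt\eta\log\frac1\eta\Big)+2\int_{\{\rho_0>\eta^{-1/2}\}}\rho_0\log\rho_0\longrightarrow0 .$$
By (5), as $\eta\downarrow0$ we have, uniformly in $t$,
$$\dot H(t)\ge dQ'(t)-C\varepsilon'-o(1),\qquad H(1)-H(0)\le dQ(1)+C\varepsilon'+o(1).$$
Both inequalities in Lemma A.2 are strict. Choosing first $\varepsilon'$ and then $\eta$ small completes the proof. ∎

## B. Entropy Along Linear Interpolations

For a $\sigma$-coupling, define its *profile* $g(\theta)=h(\theta X_0+Y+\sigma Z)$ for $\theta\ge0$. With $t=1/(1+\theta)$,
$$H(t)=g(\theta)-d\log(1+\theta). \tag{7}$$
A budget $d\ell$ therefore implies $g(\theta)\le g(0)+d(1+\ell)\theta$. If the drop is at least $D$, then
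$$g(0)\le H(0)-dD,\qquad g(\theta)\le H(0)-dD+d\quad\text{for }0\le\theta\le\frac1{1+\ell}. \tag{8}$$

We will also use the elementary inequality
$$|\phi'(\theta)|\le\frac2r\sup_{[\theta,\theta+r]}|\phi|+r\sup_{[\theta,\theta+r]}|\phi''|. \tag{9}$$

### B.1. Derivative estimates

**Lemma B.1.** *Let $A,B$ have all moments finite and be jointly independent of $Z$. Put $g(\theta)=h(\theta A+B+\sigma Z)$.*

1. *$|g'|\le C\|A\|_{L^2}/\sigma$ and $|g''|\le C\|A\|_{L^4}^2/\sigma^2$.*
2. *If $B=F(A)$ and $F+\theta_*\mathrm{id}$ is a monotone map, then $g'(\theta)\le d/(\theta-\theta_*)$ for $\theta>\theta_*$.*

The covariance argument for part 2 is that of Aishwarya and Li [14].

*Proof.* Let $W=\theta A+B+\sigma Z$ have density $\rho$, and let a bar denote conditional expectation given $W$. For any function $\xi$ of $(A,B)$, differentiating the Gaussian kernel gives $\nabla(\rho\,\bar\xi)=-\sigma^{-1}\rho\,\overline{\xi Z}$. Moreover,
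$$\partial_\theta\rho=-\nabla\cdot(\rho\bar A),\qquad\partial^2_\theta\rho=\sum_{i,j}\partial_{ij}\big(\rho\,\overline{A_iA_j}\big).$$
Locally uniformly in $\theta$, $|\log\rho(w)|$ is $O(1+|w|^2)$. We may thus differentiate $-\int\rho\log\rho$ and integrate by parts:
$$g'=\sigma^{-1}\mathbb E[\bar A\cdot\bar Z],\qquad g''=\sigma^{-2}\,\mathbb E\Big[\overline{(A\cdot Z)A}\cdot\bar Z-\big(\overline{A\cdot Z}\big)^2\Big].$$
Part 1 follows from Cauchy–Schwarz.

For part 2, put $S=\theta A+F(A)$ and $M=\theta_*A+F(A)$. Since $\mathbb E[A\cdot Z]=0$ and $\sigma Z=W-S$, we have $g'=\sigma^{-2}\,\mathbb E\operatorname{tr}\operatorname{Cov}(A,S\mid W)$. Hence
$$(\theta-\theta_*)g'=\sigma^{-2}\,\mathbb E\big[\operatorname{tr}\operatorname{Cov}(S\mid W)-\operatorname{tr}\operatorname{Cov}(M,S\mid W)\big].$$
The first term contributes $\mathbb E\operatorname{tr}\operatorname{Cov}(Z\mid W)\le d$. The second covariance has nonnegative trace, because monotonicity gives $\langle M-M',S-S'\rangle\ge0$ for any two values of $A$. ∎

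### B.2. From a profile to a budget

**Lemma B.2 (Rescaling).** *Consider a $\sigma$-coupling with $Y=F(X_0)$, where $F$ has at most linear growth and $F+\theta_*\mathrm{id}$ is monotone for some $\theta_*\ge0$. Suppose $g'\le M$ on $[0,\theta_*+1]$, with $M\ge d$.*

*For $0<\tau\le1/(\theta_*+1)$, the $\tau\sigma$-coupling $X_1=\tau(Y+\sigma Z)$ has budget $4M/\tau$ and satisfies $H(1)=g(0)+d\log\tau$.*

*Proof.* The new profile is $g_\tau(\theta)=g(\theta/\tau)+d\log\tau$. By (7),
$$-\dot H=(1+\theta)^2g_\tau'(\theta)-d(1+\theta).$$
For $\theta\le\tau(\theta_*+1)\le1$, this is at most $4M/\tau$. For larger $\theta$, Lemma B.1(2) bounds it by
$$d\,\frac{(1+\theta)(1+\tau\theta_*)}{\theta-\tau\theta_*}\le\frac{4d}\tau .$$

It remains to check continuity at $t=0$. For small $t$, the map $(1-t)\,\mathrm{id}+t\tau F$ multiplies distances by at least $1-2t$. Adding independent noise does not decrease entropy, so $H(t)\ge H(0)+d\log(1-2t)$. In the other direction, $H(t)\le\frac d2\log(2\pi e\,\mathbb E|X_t|^2/d)$, which tends to $H(0)$. ∎

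### B.3. Averaging over delays

The next lemma realizes a smoothed entropy profile by a single coupling, with control of the derivative.

**Lemma B.3 (Averaging).** *Let $0<\delta\le\frac12$, let $V:[0,1)^d\to[-2,2]^d$ be Borel, and let $\kappa$ be a probability density on $[0,2]$. With $U$ uniform on $[0,1)^d$, put*
$$f(\theta)=h(\theta U+V(U)+\delta Z),\qquad\bar f(\theta)=\int f(\theta+s)\,\kappa(s)\,ds .$$
*Let $m=\delta^{-8}$, and write $mx=k+u$ with $k\in\mathbb Z^d$ and $u\in[0,1)^d$. There are delays $c_k\in[0,2]$ such that, for*
$$F(x)=\frac{20k+V(u)+c_ku}{m},$$
*the $\delta^9$-coupling with $Y=F(X_0)$ satisfies*
$$|g-\bar f|+|g'-\bar f'|\le C\qquad\text{on }[0,e^{1/\delta}].$$
*If $d=1$, $\theta_*\ge0$, and $V+\theta_*\mathrm{id}$ is nondecreasing, then so is $F+\theta_*\mathrm{id}$.*

*Proof.* Let $q:\mathbb R\to[0,2]$ be the nondecreasing map that pushes $\mathcal N(0,1)$ to $\kappa$, and set $c_k=q(k_1/m)$. Write $mX_0=K+U'$. For $W=\theta X_0+Y+\delta^9Z$,
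$$mW=(\theta+20)K+(\theta+c_K)U'+V(U')+\delta Z .$$
Let $\mathsf H$ denote discrete entropy, and put $G(\theta)=h(mW\mid K)$. Then
$$g(\theta)=\gamma+G(\theta)-\mathsf H(K\mid W),\qquad\gamma=\mathsf H(K)-d\log m .$$

Given $K=k$, the log-density of $U'$ oscillates by at most $\eta_k=(|k|_1+d)/m^2$, and $\mathbb E\eta_K\le C/m$. In particular, $\gamma=h(X_0)-h(U'\mid K)$ is bounded. By Lemma B.1,
$$|g''|\le C\delta^{-18},\qquad|G''|+|\bar f''|\le C\delta^{-2},\qquad|f'|\le C\delta^{-1}.$$

**Step 1 (the cell can be decoded).** Put $\hat K_i=\lfloor(mW_i+10)/(\theta+20)\rfloor$. Each coordinate of $(\theta+c_K)U'+V(U')$ lies in $[-2,\theta+4]$, so
$$|\hat K_i-K_i|\le\delta|Z_i|\,\mathbf 1_{\{\delta|Z_i|\ge1\}} .$$
An integer variable $\xi$ satisfies $\mathsf H(\xi)\le C\sqrt{\mathbb E|\xi|}$, by comparison with a geometric law. Hence, for all $\theta\ge0$,
$$\mathsf H(K\mid W)\le\mathsf H(K-\hat K)\le Ce^{-1/(4\delta^2)}.$$
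Applying (9) to $g-\gamma-G$ with $r=\delta^{18}$ gives $|g'-G'|\le C$.

**Step 2 (the cells are nearly uniform).** Given $K=k$, the law of $U'$ is a mixture of the uniform law and another law on the cube, the latter with weight at most $\eta_k$. The entropy of such a mixture is within $C\sqrt{\eta_k}$ of the weighted average of the component entropies.

For $\theta\le e^{1/\delta}+1$, the two component entropies of $mW$ are $O(1/\delta)$ in absolute value. Therefore
$$|G(\theta)-\mathbb Ef(\theta+c_K)|\le C\big(\delta^{-1}m^{-1}+m^{-1/2}\big)\le C\delta^4 .$$

**Step 3 (the delays approximate $\kappa$).** Each value of $K_1$ has probability at most $1/m$, and $q$ has total variation at most $2$. Thus $\mathbb E|c_K-q(X_{0,1})|\le2/m$.

Together with Step 2 and the bound on $f'$, this gives $|G-\bar f|\le C\delta^4$. Applying (9) with $r=\delta^3$ gives $|G'-\bar f'|\le C$, which proves the estimate.

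For the last assertion, $F+\theta_*\mathrm{id}$ is nondecreasing on each cell. Between consecutive cells it jumps up by at least $14/m$. ∎

## C. Proof of Theorem 2

Let $\varphi$ be the $\mathcal N(0,2\sigma^2)$ density. Let $S$ be a real random variable with independent copy $S'$, and let $\rho$ be the density of $S+\sigma Z$. Jensen's inequality gives
$$e^{-h(S+\sigma Z)}\le\int\rho^2=\mathbb E\,\varphi(S-S'). \tag{10}$$

### C.1. The lower bound for $d=1$

Consider a $\sigma$-coupling with budget $\ell$ and drop at least $D$. Put $\tau=1/(1+\ell)$, and let $(X_0',Y')$ be an independent copy of $(X_0,Y)$. By (8) and (10),
$$c\,\tau e^D\le\mathbb E\int_0^\tau\varphi\big(\theta(X_0-X_0')+Y-Y'\big)\,d\theta\le\mathbb E\min\Big\{\frac1{|X_0-X_0'|},\frac\tau\sigma\Big\}\le C\log\Big(2+\frac\tau\sigma\Big).$$

Set $x=\tau e^D$ and $y=e^{-D}/\sigma$. Then $x\le C\log(2+x)+C\log(2+y)$, and so $x\le C\log(2+y)$. This says that
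$$1+\ell\ge \frac{c\,e^D}{\log(2+e^{-D}/\sigma)}.$$
Since also $\ell\ge D\ge1$, the lower bound follows. ∎

### C.2. A Perron tree with harmonic weights

Fix $n\ge1$ and $\delta=2^{-n}$. Write $a_i=\sum_{k=1}^i1/k$ and $\lfloor u\rfloor_j=2^{-j}\lfloor2^ju\rfloor$. On $[0,1)$, define
$$V(u)=\sum_{j=0}^{n-1}\frac{\lfloor u\rfloor_j-u}{n-j},\qquad\theta_*=a_n .$$
Then $|V|\le2$, and $V+\theta_*\mathrm{id}$ is nondecreasing. With $s=\theta_*-\theta$,
$$\theta u+V(u)=S_s(u):=\sum_{j=0}^{n-1}\frac{\lfloor u\rfloor_j}{n-j}-su .$$
Put $\phi(s)=h(S_s(U)+\delta Z)$, with $U$ uniform on $[0,1)$.

**Lemma C.1 (Entropy falls at unit average rate).** *For $-1\le s_0\le\theta_*$,*
$$\int_{s_0-2}^{s_0}|\phi(s)+s|\,ds\le C,$$
*with $C$ independent of $n$ and $s_0$.*

*Proof.* **Step 1 (pointwise upper bound).** Let $-3\le s\le\theta_*$. Take the least $i\ge1$ with $s\le a_i$, and put $J=n-i$. Then $0\le a_i-s\le4/i$. On each dyadic interval of length $2^{-J}$,
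$$S_s(u)=\text{const}+(a_i-s)u+\sum_{j=J}^{n-1}\frac{\lfloor u\rfloor_j-u}{n-j}.$$
Since $i\le(k+1)(i-k)$ for $0\le k<i$,
$$\sum_{j=J}^{n-1}\frac{2^{-j}}{n-j}\le\frac{2^{-J}}i\sum_{k\ge0}(k+1)2^{-k}=\frac{4\cdot2^{-J}}i .$$
So $S_s$ varies by at most $8\cdot2^{-J}/i$ on that interval. Also $\delta\le2^{-J}/i$. Conditioning on the first $J$ binary digits of $U$ gives
$$\phi(s)\le J\log2+\log(C2^{-J}/i)\le C-s,$$
where the last step uses $s\le1+\log i$.

**Step 2 (averaged lower bound).** Let $U'$ be an independent copy of $U$, and put $r=|U-U'|$. The density of $r$ is at most $2$. We have $|S_s(U)-S_s(U')|=r\,|s^\times-s|$, where
$$s^\times=\frac1r\sum_{j=0}^{n-1}\frac{|\lfloor U\rfloor_j-\lfloor U'\rfloor_j|}{n-j}$$
is the time at which the two lines cross.

Put $i=\lceil e^{s_0+3}\rceil$. If $r\ge2^i\delta$, then $i\le n$ and
$$s^\times\ge\sum_{j=n-i}^{n-1}\frac{1-2^{-j}/r}{n-j}\ge a_i-2\ge s_0+1 .$$

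Integrate (10), with $\sigma=\delta$, over $[s_0-2,s_0]$. Pairs with $r\ge2^i\delta$ contribute at most $2\,\mathbb E\varphi(r)\le2$. Every other pair contributes at most $\min\{1/r,1/\delta\}$. Hence
$$\int_{s_0-2}^{s_0}e^{-\phi(s)}\,ds\le2+2\int_0^{2^i\delta}\min\{1/r,1/\delta\}\,dr\le Ce^{s_0}.$$

By Jensen's inequality, the mean of $\phi(s)+s$ on this interval is at least $-C$. By Step 1, the same function is at most $C$ pointwise. These two facts bound its $L^1$ norm. ∎

### C.3. The upper bound

Products of one-dimensional couplings preserve the drop and the budget per dimension. It therefore suffices to treat $d=1$.

Apply Lemma B.3 to the function $V$ above, with the tent density $\kappa(s)=1-|s-1|$. Write $f(\theta)=\theta-\theta_*+R(\theta)$. For $0\le\theta\le\theta_*+1$, Lemma C.1 gives $\int_0^2|R(\theta+s)|\,ds\le C$. On this range,
$$\bar f'(\theta)=1-\int_0^2\kappa'(s)R(\theta+s)\,ds\le C,$$
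and also $\bar f(0)\le C-\log n$.

Lemmas B.3 and B.2 now give the following statement, with an absolute constant $C_0$.

> For every $n\ge1$ and $0<\tau\le1/(2+\log n)$, there is a $\tau2^{-9n}$-coupling with budget $C_0/\tau$ and drop at least $\log(n/\tau)-C_0$.

Let $L=\log(2+e^{-D}/\sigma)$. Suppose first that $L$ exceeds a large absolute constant $L_0$. Choose
$$n=\min\{\lfloor L/20\rfloor,\lfloor e^D\rfloor\},\qquad\frac1\tau=2+D+\frac{e^{D+C_0}}n .$$
Since $\log n\le D$, this $\tau$ is admissible. The drop is at least $D$, and the budget is at most $C(D+e^D/L)$. Moreover,
$$\tau2^{-9n}\ge c\,e^{-D-L/3}\ge\frac{e^{-D}}{e^L-2}=\sigma,$$
so we have a $\sigma$-coupling.

If $L\le L_0$, take $X_1=e^{-D}Z$. Lemma B.2 with $F=0$ gives the budget $4e^D\le4L_0e^D/L$. ∎

## D. Proof of Theorem 3

### D.1. Kakeya implies the budget bound

We first note that the restriction $y_x\in[0,1]^d$ in (Kak$_d$) can be removed. Reduce each $y_x$ modulo $\mathbb Z^d$, and replace $E$ by
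$$\big(E+\{0\}\times\mathbb Z^d\big)\cap\big([0,1]\times[-1,3]^d\big).$$
This multiplies the measure by at most $4^d$.

Fix $\varepsilon>0$. We may assume that $\sigma$ is small, since otherwise $e^D\le1/\sigma$ is bounded and (2) follows from $\Lambda_d\ge1$. Take a $\sigma$-coupling with budget $d\ell$ and drop at least $D$. Put
$$\tau=\frac1{1+\ell},\qquad\delta=\frac1{\lceil1/\sigma\rceil},\qquad W_\theta=\theta X_0+Y/\tau+\delta Z .$$
Since $\delta\le\sigma/\tau$, (8) gives, for $\theta\in[0,1]$,
$$h(W_\theta)\le g(\tau\theta)-d\log\tau\le d\log(1+\ell)-dD+C. \tag{11}$$

Let $\rho_\theta\le\delta^{-d}$ be the density of $W_\theta$. Define
$$E=\{(\theta,w):\rho_\theta(w)>\delta^{-\varepsilon}\},\qquad p=\int_0^1\mathbb P\big((\theta,W_\theta)\in E\big)\,d\theta .$$
Then $|E|\le\delta^\varepsilon$, and
$$-\int_0^1h(W_\theta)\,d\theta\le(\varepsilon+dp)\log(1/\delta). \tag{12}$$

We claim that $p<\varepsilon/d$ for small $\delta$, uniformly in the coupling. Suppose not. Choose $A=A(\varepsilon,d)$ so that $|X_0|_\infty\le A$ and $|Z|_\infty\le A$ outside an event of probability $\varepsilon/(2d)$.

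Condition on $(X_0,Y)$. Outside that event, $(\theta,W_\theta)$ lies in a fixed union of $O_A(1)$ tubes of slope $\delta\lfloor X_0/\delta\rfloor$. The conditional density of $W_\theta$ is at most $\delta^{-d}$. Writing $\beta(x)=\sup_y|E\cap T(x,y)|/|T(x,y)|$, we obtain
$$\frac\varepsilon{2d}\le C_A\,\delta^d\sum_{x\in\delta\mathbb Z^d,\ |x|_\infty\le A+1}\beta(x).$$

Since $\beta\le1$, some unit lattice cube contains at least $a\delta^{-d}$ slopes with $\beta(x)>a$, where $a=a(\varepsilon,d)>0$. A volume-preserving shear moves this cube to $[0,1)^d$. Now (Kak$_d$), with exponent $\varepsilon/2$, gives $4^d\delta^\varepsilon\ge\delta^{\varepsilon/2}$. This is false for small $\delta$, and the claim follows.

By (11) and (12), $1+\ell\ge c\,\delta^{2\varepsilon/d}e^D$. Since $\ell\ge1$ and $\varepsilon$ is arbitrary, (2) holds. ∎

### D.2. A Kakeya counterexample gives a power saving

Suppose (Kak$_d$) fails. Then, for some $a,\varepsilon>0$ and arbitrarily small $\delta$, there is a set $E$ with $|E|<\delta^\varepsilon$ that satisfies its hypothesis.

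**Step 1 (a block of low entropy).** Put $V=y_x$ on $x+[0,\delta)^d$ for each selected slope $x$, and $V=0$ elsewhere. Let $W_\theta=\theta U+V(U)+\delta Z$ and $f(\theta)=h(W_\theta)$.

Given that $U$ lies in a selected cell, $W_\theta$ has density at least $c\delta^{-d}$ on the slice of the corresponding tube. Writing $E_\theta$ for the slice of $E$, we get
$$\int_0^1\mathbb P(W_\theta\in E_\theta)\,d\theta\ge ca^2 .$$

Use Gibbs' inequality $h(W_\theta)\le-\mathbb E\log q(W_\theta)+\log\int q$, where $q$ is the standard Gaussian density plus $\delta^{-\varepsilon}\mathbf 1_{E_\theta}$. For $\theta\in[0,1]$, it gives
$$f(\theta)\le C-\varepsilon\log(1/\delta)\,\mathbb P(W_\theta\in E_\theta)+\delta^{-\varepsilon}|E_\theta| .$$

Take $\kappa$ uniform on $[0,1]$, and put $\eta=ca^2\varepsilon$. Then
$$\bar f(0)\le C-\eta\log(1/\delta),\qquad\bar f'(\theta)=f(\theta+1)-f(\theta)\le C\log\frac{2+\theta}\delta .$$
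Lemma B.3 provides a coupling $Y=F(X_0)$, with $\sigma=\delta^9$, whose profile obeys the same bounds on $[0,e^{1/\delta}]$.

**Step 2 (making the map Lipschitz).** The function $P=F-20\,\mathrm{id}$ is bounded. It is affine with bounded gradient on each cube of the grid of side $\sigma$. Let
$$\chi(x)=\min\{1,\ \sigma^{-9}\operatorname{dist}(x,\text{faces of the grid})\},\qquad\tilde F=20\,\mathrm{id}+\chi P .$$
Then $\tilde F$ is Lipschitz with constant $\theta_*=C\sigma^{-9}$, so $\tilde F+\theta_*\mathrm{id}$ is monotone.

Since $\mathbb P(\chi(X_0)<1)\le C\sigma^8$, we have $\|\tilde F(X_0)-F(X_0)\|_{L^2}\le C\sigma^4$. Lemma B.1(1), applied along the segment between these two variables, shows that the new profile satisfies $|\tilde g-g|\le C\sigma^3$. Both profiles have second derivatives $O(\sigma^{-2})$. Applying (9) with $r=\sigma^2$ gives $|\tilde g'-g'|\le C$.

**Step 3 (rescaling).** For small $\delta$, we have $\theta_*+1\le e^{1/\delta}$. Apply Lemma B.2 with $M=C\log(1/\delta)$ and $\tau=1/(\theta_*+1)$. We obtain a $\sigma'$-coupling with $\sigma'=\tau\sigma\ge\delta^{91}$, whose budget $d\ell$ and drop $D$ satisfy
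$$\ell\le\frac{C\log(1/\delta)}\tau,\qquad e^D\ge\frac{c\,\delta^{-\eta/d}}\tau .$$
Thus $\ell e^{-D}\le C\delta^{\eta/d}\log(1/\delta)$. As $\delta\to0$, this contradicts (2) with exponent $\eta/(100d)$. ∎

### D.3. The unconditional statements

For $d=1$, (2) follows from Theorem 2.

For $d=2$, we use the theorem of Wang and Zahl [15, Theorem 1.2]. For every $\varepsilon>0$ there is $M$ such that the following holds for all sufficiently small $\delta$. If $\delta$-tubes $T$ in the unit ball of $\mathbb R^3$ have $\delta$-separated directions, and measurable sets $Y(T)\subset T$ satisfy $|Y(T)|\ge a|T|$, then
$$\Big|\bigcup Y(T)\Big|\ge\delta^\varepsilon a^M\sum|T| .$$
After rescaling, enclosing our tubes in round tubes, and keeping a fixed fraction of the slopes, this gives (Kak$_2$).

It remains to prove (3). Take a $\sigma$-coupling with budget $d\ell$ and drop at least $D$. Let $\tau=1/(1+\ell)$, let $Z'$ be a further independent standard Gaussian, and put
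$$W=\tau X_0+Y+\sigma Z,\qquad W'=Y+\sigma Z' .$$
The map $(w,w')\mapsto(w-w',(w+w')/2)$ preserves volume, and $Z+Z'$ is independent of $(X_0,Y,Z-Z')$. Hence
$$g(\tau)+g(0)\ge h(W,W')\ge h\big(\tau X_0+\sigma(Z-Z')\big)+h\Big(\frac{\sigma(Z+Z')}2\Big)\ge2H(0)+d\log\frac{\tau\sigma}{\sqrt2}.$$
By (8), the left side is at most $2H(0)-2dD+d$. Therefore
$$1+\ell\ge\frac{\sigma e^{2D}}{e\sqrt2}\ge\frac14\sigma e^{2D}.\qquad∎$$

## References

1. C. Maduabuchi. Entropy-controlled flow matching. arXiv:2602.22265 (2026).
2. Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR (2023).
3. X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR (2023).
4. A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML (2023).
5. R. J. McCann. A convexity principle for interacting gases. Adv. Math. 128 (1997).
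6. Z. M. Li, W. X. Chen, X. Cheng. Co-evolving paths and flows via path-flow alignment. arXiv:2610.08717 (2026).
7. B. Trentini, D. Stancevic, M. M. Bronstein, A. Tong, L. Ambrogioni. Entropy across the bridge: conditional-marginal discretization for flow and Schrödinger samplers. arXiv:2605.16126 (2026).
8. H. N. Mhaskar, E. B. Saff. Where does the sup norm of a weighted polynomial live? Constr. Approx. 1 (1985).
9. E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer (1997).
10. J.-G. Liu, R. L. Pego, D. Slepčev. Least action principles for incompressible flows and geodesics between shapes. arXiv:1604.03387.
11. A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. 99 (1977).
12. U. Keich. On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. 31 (1999).
13. B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. Period. Math. Hungar. 78 (2019).
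14. G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.
15. H. Wang, J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655 (2025).
16. OpenAI. Every four-dimensional Kakeya set has full Hausdorff dimension. Preprint, github.com/openai/math (2026).
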